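\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,times}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\db}{\mathcal{DB}}
\newcommand{\cov}{\mathcal{C}}
\newcommand{\bundle}{\mathcal{D}}
\newcommand{\welf}{\mathcal{W}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\yy}{\boldsymbol{y}}
\newcommand{\optlp}{\mathrm{OPT}_{\mathrm{LP}}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LPR}{\textsc{LPR}}
\newcommand{\Mono}{\textsc{LPRMono}}
\newcommand{\Keep}{\textsc{LPRKeep}}
\newcommand{\bT}{\mathsf{T}}
\newcommand{\bF}{\mathsf{F}}
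\newcommand{\bZ}{\mathsf{Z}}

\title{The Cost of Not Burning Data in Auctions for\\ Retrieval Augmented Generation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Han, Esmaeili, Albert and Xu sell a database to buyers with coverage valuations by rounding a linear program (LP) and then \emph{burning} data, so that each buyer keeps exactly a $1-1/e$ fraction of her LP coverage in expectation. Burning makes the auction truthful in expectation, but it happens even when the LP has returned an optimal allocation. We ask whether a truthful seller can keep such an allocation, and show that the answer depends on the size of the set $\Lambda$ of possible bids. Suppose that bids are written in binary, so that $\Lambda$ may be exponentially large. Then, unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time mechanism that is truthful in expectation guarantees a $1-1/e+\varepsilon$ fraction of the optimal welfare on the bid profiles where the LP has a unique, integral optimum. This holds for high-dimensional Euclidean data and a number of bidders depending only on $\varepsilon$. Under the randomized Strong Exponential Time Hypothesis, time $|\Lambda|^{1-\delta}$ times a polynomial is still not enough. Conversely, for any number $m$ of bidders, $m|\Lambda|$ LP solves suffice to be truthful in expectation and exactly optimal whenever rounding loses nothing. This mechanism has no welfare guarantee on other profiles, but it can be mixed with the original one.
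\end{abstract}

\section{Introduction}
A platform that uses Retrieval Augmented Generation (RAG) answers a query by first looking up related documents. The documents it has licensed therefore determine which queries it can answer well. Han, Esmaeili, Albert and Xu~\cite{han} model the sale of such documents as an auction. Each data point goes to at most one buyer, and a buyer's value is a private number times the weight of the queries that lie near her points.

They give two allocation rules. The first, \LPR{}, solves a linear program and rounds it. It is a $(1-1/e)$-approximation, but no payments make it truthful. The second, \Mono{}, adds a step called \emph{data burning}. Each buyer's dataset is withheld with the probability that reduces her expected coverage to exactly $1-1/e$ times her coverage in the LP. This gives truthfulness with the same worst-case ratio.

On a particular instance, however, burning can be expensive. In the experiments of~\cite{han}, \LPR{} obtains on average more than $99\%$ of the LP value, while \Mono{} obtains $63\%$. The extreme case is a bid profile at which the LP optimum is integral. The seller then holds an optimal allocation, along with a proof that it is optimal, and destroys a $1/e$ fraction of its value. This leads to our question.
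\begin{quote}
\emph{Must an efficient truthful seller give up this welfare even when the LP has already solved the allocation problem?}
\end{quote}
The hardness of welfare maximization does not answer the question, because these profiles are easy to recognize and to solve. Incentives alone do not answer it either, because the VCG mechanism is truthful and optimal. We show that the two constraints together force the whole loss, unless the seller spends time nearly linear in the number $|\Lambda|$ of possible bids. Truthfulness always means truthfulness in expectation, and it is required on all profiles. Our results are as follows, with proofs in the appendix.

\begin{enumerate}[leftmargin=*]
\item \textbf{The Loss of $1/e$ Is Necessary for Binary Bids:} Section~\ref{sec:hard} considers bids from a fine grid, written in binary. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time truthful mechanism has ratio $1-1/e+\varepsilon$ on all profiles where the LP has a unique, integral optimum. On these profiles \LPR{} has ratio $1$ and \Mono{} has ratio $1-1/e$. The bound holds for a number of bidders that depends only on $\varepsilon$, for Euclidean distances in high dimension, and for mechanisms that are truthful only up to a small constant error.

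\item \textbf{A Nearly Linear Lower Bound in the Number of Bids:} Under the randomized Strong Exponential Time Hypothesis (SETH), the same conclusion holds for mechanisms whose running time is $|\Lambda|^{1-\delta}$ times a polynomial, for any $\delta>0$.

\item \textbf{A Matching Mechanism:} Section~\ref{sec:mech} gives a truthful, individually rational mechanism that solves at most $m|\Lambda|$ LPs for $m$ bidders. Whenever rounding loses nothing, it burns nothing and is exactly optimal. A version with a tolerance parameter handles small rounding losses. The mechanism has no guarantee on the remaining profiles, and mixing it with \Mono{} trades one guarantee against the other.
\end{enumerate}

Thus, under randomized SETH, the best ratio on integral profiles jumps from $1-1/e$ to $1$ when the exponent of $|\Lambda|$ in the running time reaches one.

\subsection{Additional Discussion on Related Work}

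\textbf{Truthful auctions with coverage valuations.} Scaling an LP optimum by a fixed factor to obtain truthfulness goes back to Lavi and Swamy~\cite{ls}. Dughmi, Roughgarden and Yan~\cite{dry} obtain a truthful $(1-1/e)$-approximation even when the coverage functions are private, using a rounding that also leaves items unallocated. The ratio $1-1/e$ is optimal for general coverage valuations, even without incentives~\cite{feige,klmm,kpv}. These lower bounds concern instances on which algorithms fail too. Ours concerns profiles that a polynomial-time algorithm solves exactly.

\textbf{Black-box transformations.} Hartline and Lucier~\cite{hl} turn any single-parameter algorithm into a Bayesian incentive compatible mechanism with almost the same expected welfare. For stronger incentive requirements, Chawla, Immorlica and Lucier~\cite{cil}, Pass and Seth~\cite{ps}, and Gergatsouli, Lucier and Tzamos~\cite{glt} prove impossibility results. Closest to our question is Suksompong~\cite{suk}. He shows that no polynomial-time monotone black-box transformation preserves a constant fraction of an algorithm's welfare at every input, even in downward-closed environments. His proof designs an oracle algorithm that reveals a good allocation only at a hidden input. We use hidden inputs as well. Our algorithm, however, is the given LP, the mechanism sees the entire instance, and welfare has to be preserved only where the LP certifies optimality. The positive results of~\cite{suk}, for a constant number of widely separated bids, borrow allocations from adjacent inputs, as our mechanism does.

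\textbf{Guarantees beyond the worst case.} Fikioris and Fotakis~\cite{ff} study algorithms and truthful mechanisms for perturbation-stable combinatorial auctions. In our setting, one can match \LPR{} on every profile by optimizing over all of its $|\Lambda|^m$ possible outputs, which is the maximal-in-range method~\cite{nr}. Our mechanism needs only $m|\Lambda|$ of them to match \LPR{} where rounding is lossless.

\textbf{Computation inside linear programs.} Linear programs can evaluate Boolean circuits~\cite{dlr}, and their optimum can change exponentially often as one parameter varies~\cite{murty,car}. Disser and Skutella~\cite{ds} use exponential behavior of this kind to make the simplex method solve NP-hard problems along its way. Our gadget draws on these ideas, and it distributes a witness among the bidders by standard additive secret sharing.

\section{Model and Problem Statement}\label{sec:model}
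We use the model of~\cite{han}. There are $m$ bidders and a database $\db$ of $n$ points with a distance $d$.

\textbf{Coverage Valuations:} For each point $j$, bidder $i$ has a public radius $r_{ij}\ge0$ and a public weight $w_{ij}\ge 0$, where $\sum_j w_{ij}=1$. Let $N_i(j)=\{j'\in\db: d(j,j')\le r_{ij}\}$. Her coverage from a dataset $\bundle\subseteq\db$ is
\[
\cov_i(\bundle)=\sum_{j\in\db}w_{ij}\,\mathbf 1[\bundle\cap N_i(j)\neq\emptyset].
\]
Her value is $\theta_i\cov_i(\bundle)$, where the type $\theta_i$ is private. Types and bids lie in a finite public set $\Lambda$ of at least two nonnegative rationals. An allocation consists of disjoint datasets $\bundle_1,\dots,\bundle_m$. Its welfare at the bid profile $\bb$ is $\sum_i b_i\cov_i(\bundle_i)$, and $\welf^*(\bb)$ is the largest possible welfare.

\textbf{Input Size:} All numbers are rationals written in binary. The set $\Lambda$ is given either as a list or as an arithmetic progression, specified by its first term, step and length. We write $L$ for the length of the whole input. For a progression, $|\Lambda|$ can be exponential in $L$.

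\textbf{Incentives:} Let $q_i(\bb)$ and $p_i(\bb)$ be the expected coverage and the expected payment of bidder $i$. A mechanism is \emph{$\eta$-truthful} if
\[
\theta\, q_i(\theta,\bb_{-i})-p_i(\theta,\bb_{-i})\ \ge\ \theta\, q_i(\theta',\bb_{-i})-p_i(\theta',\bb_{-i})-\eta
\]
for all $i$, all $\bb_{-i}$ and all $\theta,\theta'\in\Lambda$. It is \emph{truthful} if this holds with $\eta=0$, and \emph{individually rational} if the left side is always nonnegative. Adding the inequality to its copy with $\theta$ and $\theta'$ exchanged gives
\begin{equation}\label{eq:mono}
(\theta-\theta')\big(q_i(\theta,\bb_{-i})-q_i(\theta',\bb_{-i})\big)\ \ge\ -2\eta .
\end{equation}

\textbf{The LP and Its Rounding:} Write $X_i(S)=\sum_{j\in S}X_{ij}$. After its coverage variables are eliminated, the LP of~\cite{han} reads
\begin{equation}\label{eq:lp}
\optlp(\bb)=\max\Big\{\sum_i b_i\sum_j w_{ij}\min\{1,X_i(N_i(j))\}\ :\ X\ge0,\ \ \sum_iX_{ij}\le1\ \ \forall j\Big\}.
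\end{equation}
Fix a deterministic polynomial-time solver, and let $X(\bb)$ be the optimum it returns. \LPR{} independently gives each point $j$ to bidder $i$ with probability $X_{ij}(\bb)$. The resulting vector $\yy(\bb)$ of expected coverages can be computed exactly in polynomial time:
\[
y_i(\bb)=\sum_j w_{ij}\Big(1-\prod_{j'\in N_i(j)}\big(1-X_{ij'}(\bb)\big)\Big).
\]
Since $\yy(\bb')$ comes from a distribution over allocations, any two profiles satisfy
\begin{equation}\label{eq:relax}
\bb\cdot\yy(\bb')\ \le\ \welf^*(\bb)\ \le\ \optlp(\bb).
\end{equation}

\begin{definition}
The \emph{rounding loss} at $\bb$ is $\gamma(\bb)=\optlp(\bb)-\bb\cdot\yy(\bb)$. The profile $\bb$ is \emph{lossless} if $\gamma(\bb)=0$. It is \emph{integral} if \eqref{eq:lp} has a unique optimum and all entries of that optimum are $0$ or $1$.
\end{definition}

An integral profile is lossless for every choice of solver, and \LPR{} is optimal on every lossless profile. \Mono{} is truthful and individually rational, and its expected welfare is always exactly $(1-1/e)\optlp(\bb)$~\cite{han}. Our objective is to do better on lossless profiles, or at least on integral ones, while remaining truthful everywhere.

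\section{Welfare on Integral Profiles: Computational Hardness}\label{sec:hard}

The objective is trivial in auctions where each bidder simply wins or loses. If such an auction has an LP with a unique, integral optimum, then raising a winner's bid leaves that solution the unique optimum. Hence the rule that uses such an optimum when it exists, and otherwise allocates nothing, is monotone. With coverage, a winner who raises her bid may gain a little more coverage, and this can change the entire LP solution. We show that the difficulty cannot be overcome efficiently.

\begin{theorem}\label{thm:hard}
For every $\varepsilon\in(0,1/e]$ there are an integer $m$ and a constant $\eta>0$ with the following property. Consider instances with $m$ bidders, points in $\mathbb R^n$ under the Euclidean distance, and an arithmetic progression $\Lambda\subset[1,2)$. Suppose that a randomized mechanism is $\eta$-truthful on these instances and has expected welfare at least $(1-1/e+\varepsilon)\welf^*(\bb)$ at every integral profile $\bb$.
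\begin{enumerate}[label=(\alph*)]
\item If it computes its allocation in expected time $\poly(L)$, then $\mathrm{NP}=\mathrm{RP}$.
\item If it computes its allocation in expected time $|\Lambda|^{1-\delta}\poly(L)$ for some $\delta\in(0,1]$, then the satisfiability of a CNF formula $\varphi$ with $N$ variables can be decided with one-sided error in time $2^{(1-\delta)N}\poly(|\varphi|)$.
\end{enumerate}
\end{theorem}

The conclusion of (b) contradicts the randomized form of SETH~\cite{ip}. The theorem does not assume individual rationality or any welfare guarantee on other profiles, and the mechanism need not use the LP.

The idea is to make the LP read a witness from the bids. We start with a hard allocation problem and attach a gadget of negligible weight. When the last $N$ binary digits of the suitably scaled \emph{sum} of the bids satisfy $\varphi$, the gadget makes a perfect allocation the unique LP optimum. At such a profile the mechanism must serve the average bidder well. A bidder who raises her bid must be served about as well as before. But a small random raise by any one bidder erases the witness from the sum and leaves an almost uniform profile. So the mechanism must serve the average bidder well at uniformly random bids, which we can generate without knowing a witness.

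We now describe the construction and state its key lemmas. Let $R$ be the least power of two with $R\ge14/\varepsilon$.

\textbf{The Allocation Problem:} The first lemma restates the hardness of coverage in the form we need. It uses the cyclic shifts of Kapralov, Post and Vondr\'ak~\cite{kpv}.

\begin{lemma}\label{lem:gap}
There is a constant $t=t(R)$ such that the following can be computed in polynomial time from a CNF formula $\varphi$ with $N$ variables:
\begin{itemize}
\item a set $J$, a universe $U$, and a set $U_{hj}\subseteq U$ for each $h\in\mathbb Z_t$ and $j\in J$;
\item a circuit $\Gamma$ of two-input NAND gates, with $N$ inputs and one output for each $(i,j)\in[m_0]\times J$, where $m_0=tR$.
\end{itemize}
Here $[m_0]$ is divided into classes $h\in\mathbb Z_t$ of size $R$. For $i$ in class $h$ and $J'\subseteq J$, put $f_i(J')=|\bigcup_{j\in J'}U_{hj}|/|U|$. Call $x\in\{0,1\}^N$ \emph{good} if the sets $J_i=\{j:\Gamma(x)_{ij}=1\}$ partition $J$ and $f_i(J_i)=1$ for all $i$. Then:
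\begin{enumerate}[label=(\roman*)]
\item if $\varphi$ is satisfiable, some $x$ is good;
\item otherwise, $\sum_if_i(J_i')\le(1-1/e+2/R)m_0$ for all disjoint $J_1',\dots,J_{m_0}'\subseteq J$.
\end{enumerate}
\end{lemma}

\textbf{Bidders and Bids:} There are $m_0$ \emph{main} bidders and three \emph{control} bidders $\bT,\bF,\bZ$, so $m=tR+3$. Let $A=R2^N$ and
\[
\Lambda=\Big\{1+\frac{a}{RA}\ :\ a=0,1,\dots,A-1\Big\}\subset\big[1,1+1/R\big).
\]
We only use profiles in which the control bidders bid $1$. Main bidder $i$ bids $b_i=1+a_i/(RA)$. Put
\[
\sigma=\sum_{i\in[m_0]}a_i=RA\Big(\sum_{i\in[m_0]}b_i-m_0\Big).
\]
This integer is less than $2^D$, where $D=N+\lceil\log_2(m_0R)\rceil$.

\textbf{Reading the Bids:} We form a list of $K$ gates. Gates $1,\dots,D$ are the binary digits of $\sigma$, most significant first. They are followed by the gates of $\Gamma$ in topological order, with the last $N$ digits as the inputs of $\Gamma$. Let $z^*\in\{0,1\}^K$ be the vector of gate values, and let $k(i,j)$ be the gate that carries output $(i,j)$. For $z\in[0,1]^K$ define
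\[
g_k(z)=z_k\Big(\alpha_k\sum_{i\in[m_0]}b_i+\beta_k\Big)-\sum_{l<k}c_{kl}\,(z_k+z_l-1)_+ ,
\]
where $(\cdot)_+=\max\{\cdot,0\}$ and the coefficients are as follows.
\begin{itemize}
\item For a digit, $\alpha_k=RA$, $\ \beta_k=\frac12-2^{D-k}-RAm_0$, and $c_{kl}=2^{D-l}$.
\item For a NAND gate, $\alpha_k=0$, $\ \beta_k=\frac32$, and $c_{kl}$ is the number of its input wires that come from gate $l$.
\end{itemize}
None of these coefficients depends on the bids. Put $\mu_k=2^{-(D+3)k}$.

\begin{lemma}\label{lem:circuit}
The vector $z^*$ is the unique maximizer of $\Phi(z)=\sum_k\mu_kg_k(z)$ over $[0,1]^K$.
\end{lemma}

\textbf{The Database:} We now express $\Phi$ through coverage. The database has two kinds of points, which we call \emph{documents} and \emph{queries}. Both kinds are for sale, as the model requires. The documents are
\begin{itemize}
\item the elements $j\in J$, and a document $v_{ij}$ for each $i\in[m_0]$ and $j\in J$;
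\item a document $u_k$ for each gate, and a document $s_{ik}$ for each $i\in[m_0]$ and $k\le D$;
\item a document $o_i$ for each of the $m$ bidders.
\end{itemize}
Each query $\chi$ comes with a set $S_\chi$ of documents, and each bidder $i$ who \emph{owns} it has $N_i(\chi)=S_\chi\cup\{\chi\}$. Lemma~\ref{lem:euclid} realizes any such system in $\mathbb R^n$.

For each $h\in\mathbb Z_t$ and $\omega\in U$ there is one \emph{main query}, whose set is $\{j\in J:\omega\in U_{hj}\}$. It is owned by all $R$ bidders of class $h$, each with weight $(1-1/R)/|U|$. The \emph{gadget queries} are listed in Table~\ref{tab:gadget}. Each is a separate point with a single owner.

\begin{table}[ht]
\centering
\begin{tabular}{cclll}
\toprule
Row & Owner & Set $S_\chi$ & Raw weight & One query for each\\
\midrule
1 & $\bT$ & $\{u_k\}$ & $\mu_k(\beta_k+|\beta_k|+1)$ & $k$\\
2 & $\bF$ & $\{u_k\}$ & $\mu_k(|\beta_k|+1)$ & $k$\\
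3 & $\bF$ & $\{u_k,u_l\}$ & $\mu_kc_{kl}$ & $l<k$ with $c_{kl}>0$\\
4 & $i$ & $\{s_{ik}\}$ & $\mu_k\alpha_k$ & $i\in[m_0]$, $k\le D$\\
5 & $\bT$ & $\{s_{ik},u_k\}$ & $2\mu_k\alpha_k$ & $i\in[m_0]$, $k\le D$\\
6 & $\bF$ & $\{v_{ij},u_{k(i,j)}\}$ & $1$ & $i\in[m_0]$, $j\in J$\\
7 & $i$ & $\{v_{ij},j\}$ & $1$ & $i\in[m_0]$, $j\in J$\\
\bottomrule
\end{tabular}
\caption{The gadget queries. Rows 1--5 encode $\Phi$, with $z_k$ the share of $u_k$ held by $\bT$. Rows 6--7 send document $j$ to bidder $i$ when output $(i,j)$ is $1$.}
\label{tab:gadget}
\end{table}

Let $H$ be the largest raw weight in the table. Bidder $\bZ$ has radius $0$ and raw weight $2H$ at every query, main or gadget. Her role is to outbid owners who would cover a gadget query by buying the query itself.

We obtain actual weights by multiplying all raw weights, including those of $\bZ$, by the common factor that makes their sum $1/(2R)$. Each bidder $i$ then puts her remaining weight, which is positive, on $o_i$ with radius $0$. All other weights and radii are $0$. The instance can be built in time $\poly(|\varphi|)$, and $|\Lambda|=R2^N$.

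\begin{lemma}\label{lem:yes}
If the last $N$ digits of $\sigma$ form a good string, then $\bb$ is integral and $\welf^*(\bb)\ge(1-1/R)m_0$.
\end{lemma}

\begin{lemma}\label{lem:no}
If $\varphi$ is unsatisfiable, then every allocation has $\sum_{i\in[m_0]}\cov_i(\bundle_i)\le(1-1/e+4/R)m_0$.
\end{lemma}

The last lemma is the only step that uses incentives. Let $P$ be the distribution on profiles in which the $a_i$ are independent and uniform in $\{0,\dots,A-1\}$. Let $P_x$ be $P$ conditioned on the last $N$ digits of $\sigma$ being $x$.

\begin{lemma}\label{lem:erase}
Let $\eta=1/(2R^3)$. For every $\eta$-truthful mechanism, every $x\in\{0,1\}^N$ and every main bidder $i$,
\[
\E_{\bb\sim P}[q_i(\bb)]\ \ge\ \E_{\bb\sim P_x}[q_i(\bb)]-3/R .
\]
\end{lemma}

Appendix~\ref{app:hardproof} derives Theorem~\ref{thm:hard} from these lemmas. The construction uses long bids and exponentially small weights, and the profiles that encode a witness may be very rare. The theorem is therefore about guarantees on all integral profiles, and it makes no claim about average performance under a prior. The next section shows that a large bid set is necessary for such a theorem.

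\section{Incentive Compatible Mechanisms That Keep the LP Optimum}\label{sec:mech}

In the reduction, the seller owes a bidder high coverage because of an integral profile at some lower bid, which the seller cannot find. With time linear in $|\Lambda|$, the seller can try every lower bid of every bidder. A second difficulty then appears. Different bidders' claims come from different allocations, and one allocation must honor all of them. We show that the best of the allocations found, evaluated at the actual bids, always does so.

Fix a rational tolerance $\tau\ge0$, which counts as part of the input, and call $\bb$ \emph{certified} if $\gamma(\bb)\le\tau$. Let $\Delta$ be the smallest distance between two elements of $\Lambda$. The \emph{claim} of bidder $i$ is
\begin{equation}\label{eq:claim}
\pi_i(\bb)=\max\Big(\{0\}\cup\big\{y_i(\lambda,\bb_{-i})-2\tau/\Delta\ :\ \lambda\in\Lambda,\ \lambda\le b_i,\ (\lambda,\bb_{-i})\text{ is certified}\big\}\Big).
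\end{equation}
It is nondecreasing in $b_i$ by definition. Algorithm~\ref{alg:keep} uses the burning step of~\cite{han} to give each bidder exactly her claim.

\begin{algorithm}[ht]
\caption{LP + Rounding That Keeps Certified Optima (\Keep)}
\label{alg:keep}
\begin{algorithmic}[1]
\REQUIRE The database, the public parameters, the set $\Lambda$, the bids $\bb$, and the tolerance $\tau$.
\STATE Let $B=\{(\lambda,\bb_{-i}): i\in[m],\ \lambda\in\Lambda,\ \lambda\le b_i\}$. Compute $X(\bb')$, $\yy(\bb')$ and $\gamma(\bb')$ for all $\bb'\in B$.
\STATE Compute the claims $\pi_i(\bb)$ from \eqref{eq:claim}.
\STATE If $\bb$ is certified, let $\hat\bb=\bb$. Otherwise let $\hat\bb$ maximize $\bb\cdot\yy(\bb')$ over $\bb'\in B$.
\STATE Round $X(\hat\bb)$ as in \LPR{} to obtain $\bundle_1,\dots,\bundle_m$.
\STATE Using fresh randomness, give $\bundle_i$ to bidder $i$ with probability $\pi_i(\bb)/y_i(\hat\bb)$, and burn it otherwise. Here $0/0$ is read as $1$.
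\end{algorithmic}
\end{algorithm}

The key lemma says that the probabilities in the last line are at most one.

\begin{lemma}\label{lem:honor}
For every profile $\bb$ and every bidder $i$, we have $y_i(\hat\bb)\ge\pi_i(\bb)$.
\end{lemma}

\begin{theorem}\label{thm:keep}
For every $\tau\ge0$ there are payments that make Algorithm~\ref{alg:keep} truthful and individually rational. The allocation and the payments are computed with at most $m|\Lambda|$ LP solves, in expected time $|\Lambda|\cdot\poly(L)$. At every profile with $\gamma(\bb)\le\tau$, the expected welfare is at least
\[
\bb\cdot\yy(\bb)-\frac{2\tau}{\Delta}\sum_ib_i .
\]
For $\tau=0$, the mechanism burns nothing at any lossless profile, and its welfare there is $\welf^*(\bb)$.
\end{theorem}

This matches the exponent of $|\Lambda|$ in Theorem~\ref{thm:hard}(b). At an uncertified profile all claims may be zero, so Algorithm~\ref{alg:keep} alone has no worst-case guarantee. Randomizing between it and \Mono{} supplies one.

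\begin{corollary}\label{cor:mix}
For every fixed rational $\zeta\in[0,1]$ there is a truthful, individually rational mechanism with expected running time $|\Lambda|\cdot\poly(L)$ whose ratio is at least $\zeta(1-1/e)$ on every profile and at least $1-\zeta/e$ on every lossless profile.
\end{corollary}

We leave open whether a truthful mechanism can be exactly optimal on all lossless profiles and have ratio $1-1/e$ on all others, in time polynomial in $|\Lambda|$ and $L$, when the number of bidders is unbounded.

\begin{thebibliography}{99}
\bibitem{aptt} A.~Archer, C.~Papadimitriou, K.~Talwar, and \'E.~Tardos. An approximate truthful mechanism for combinatorial auctions with single parameter agents. \emph{Internet Mathematics}, 1(2), 2004.
\bibitem{ab} S.~Arora and B.~Barak. \emph{Computational Complexity: A Modern Approach}. Cambridge University Press, 2009.
\bibitem{car} P.~J. Carstensen. Complexity of some parametric integer and network programming problems. \emph{Mathematical Programming}, 26, 1983.
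\bibitem{cil} S.~Chawla, N.~Immorlica, and B.~Lucier. On the impossibility of black-box transformations in mechanism design. arXiv:1109.2067, 2011.
\bibitem{ds} Y.~Disser and M.~Skutella. The simplex algorithm is NP-mighty. In \emph{SODA}, 2015.
\bibitem{dlr} D.~Dobkin, R.~J. Lipton, and S.~Reiss. Linear programming is log-space hard for P. \emph{Information Processing Letters}, 8(2), 1979.
\bibitem{dry} S.~Dughmi, T.~Roughgarden, and Q.~Yan. From convex optimization to randomized mechanisms: toward optimal combinatorial auctions. In \emph{STOC}, 2011.
\bibitem{feige} U.~Feige. A threshold of $\ln n$ for approximating set cover. \emph{Journal of the ACM}, 45(4), 1998.
\bibitem{ff} G.~Fikioris and D.~Fotakis. Mechanism design for perturbation stable combinatorial auctions. arXiv:2006.09889, 2020.
\bibitem{glt} E.~Gergatsouli, B.~Lucier, and C.~Tzamos. The complexity of black-box mechanism design with priors. arXiv:1906.10794, 2019.
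\bibitem{han} M.~Han, S.~A. Esmaeili, M.~Albert, and H.~Xu. Data auctions for retrieval augmented generation. arXiv:2508.16007, 2025.
\bibitem{hl} J.~D. Hartline and B.~Lucier. Bayesian algorithmic mechanism design. In \emph{STOC}, 2010.
\bibitem{ip} R.~Impagliazzo and R.~Paturi. On the complexity of $k$-SAT. \emph{Journal of Computer and System Sciences}, 62(2), 2001.
\bibitem{kpv} M.~Kapralov, I.~Post, and J.~Vondr\'ak. Online submodular welfare maximization: Greedy is optimal. In \emph{SODA}, 2013. arXiv:1204.1025.
\bibitem{klmm} S.~Khot, R.~J. Lipton, E.~Markakis, and A.~Mehta. Inapproximability results for combinatorial auctions with submodular utility functions. In \emph{WINE}, 2005.
\bibitem{ls} R.~Lavi and C.~Swamy. Truthful and near-optimal mechanism design via linear programming. \emph{Journal of the ACM}, 58(6), 2011.
\bibitem{murty} K.~G. Murty. Computational complexity of parametric linear programming. \emph{Mathematical Programming}, 19, 1980.
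\bibitem{myerson} R.~B. Myerson. Optimal auction design. \emph{Mathematics of Operations Research}, 6(1), 1981.
\bibitem{nr} N.~Nisan and A.~Ronen. Computationally feasible VCG mechanisms. \emph{Journal of Artificial Intelligence Research}, 29, 2007.
\bibitem{ps} R.~Pass and K.~Seth. On the impossibility of black-box transformations in mechanism design. In \emph{SAGT}, 2014.
\bibitem{suk} W.~Suksompong. On black-box transformations in downward-closed environments. arXiv:1707.00230, 2017.
\end{thebibliography}

\appendix

\section{Useful Facts and Lemmas}

The following form of Feige's theorem~\cite{feige} is stated in~\cite[Section~2]{kpv}.

\begin{fact}\label{fact:feige}
For all constants $c_0,\epsilon_0>0$ there are a constant $t$ and a polynomial-time reduction that maps a CNF formula $\varphi$ to a universe $U$ and sets $V_{g,s}\subseteq U$, for $g\in[G]$ and $s\in\mathbb Z_t$, with two properties.
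\begin{itemize}
\item If $\varphi$ is satisfiable, there are $s_1,\dots,s_G$ with $\bigcup_gV_{g,s_g}=U$.
\item Otherwise, any $\ell\le c_0G$ of the sets cover at most a $1-(1-1/G)^\ell+\epsilon_0$ fraction of $U$.
\end{itemize}
\end{fact}

The number $G$ grows with the length of $\varphi$, so by repeating clauses we may assume that it exceeds any given constant. We also use the standard property that this is a Levin reduction (see~\cite{ab} for the notion): \emph{the indices $s_1,\dots,s_G$ can be computed in polynomial time from $\varphi$ and any satisfying assignment.} Indeed, the PCP theorem converts the assignment into an accepted proof in polynomial time. In Feige's construction a group is a question to a prover, and $s_g$ is the honest answer read from that proof. Only part (b) of Theorem~\ref{thm:hard} needs this property.

\begin{lemma}\label{lem:euclid}
Suppose that $n$ points are divided into documents and queries, and that each query $\chi$ has a set $S_\chi$ of documents. In polynomial time one can place the points at distinct positions in $\mathbb Z^n$ and choose rational radii so that the Euclidean ball around each $\chi$ contains exactly the points $S_\chi\cup\{\chi\}$.
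\end{lemma}

\begin{proof}
Index the standard basis by the points. Place document $j$ at $\mathbf e_j$ and query $\chi$ at $n\mathbf e_\chi+\sum_{j\in S_\chi}\mathbf e_j$. The squared distance from $\chi$ to a document $j$ is $n^2+|S_\chi|-1$ if $j\in S_\chi$, and $n^2+|S_\chi|+1$ otherwise. Its squared distance to another query is at least $2n^2\ge n^2+|S_\chi|+1$. Choose a rational $r>0$ with $n^2+|S_\chi|-1\le r^2<n^2+|S_\chi|+1$. The admissible interval has length $\Omega(1/n)$, so $O(\log n)$ bits suffice.
\end{proof}

\section{Omitted Proofs of Section~\ref{sec:hard}}

\subsection{Proof of Lemma~\ref{lem:gap}}
Apply Fact~\ref{fact:feige} with $c_0=R$, $\epsilon_0=1/R$ and $G\ge R$. Identify $[m_0]$ with $\mathbb Z_t\times[R]$, where $(h,c)$ belongs to class $h$. Let $J=[G]\times\mathbb Z_t\times[R]$, so that $|J|=Gm_0$. For $j=(g,s,c')$, put $U_{hj}=V_{g,s+h}$.

Given a cover $s_1,\dots,s_G$, let $J_{(h,c)}=\{(g,s_g-h,c):g\in[G]\}$. These sets partition $J$, and $f_i(J_i)=1$ for every $i$. They can be computed in polynomial time from a satisfying assignment. Let $\Gamma$ be a NAND circuit that simulates this computation. Every satisfying assignment is then good, which proves (i).

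Now suppose that $\varphi$ is unsatisfiable. Every $J'\subseteq J$ satisfies
\[
f_i(J')\le1-(1-1/G)^{|J'|}+1/R .
\]
For $|J'|\le RG$ this follows from Fact~\ref{fact:feige}. For larger $|J'|$ we have $(1-1/G)^{|J'|}\le e^{-R}\le1/R$, so the right side is at least $1$. The right side is increasing and concave in $|J'|$, and $m_0$ disjoint subsets of $J$ have average size at most $G$. By Jensen's inequality,
\[
\frac1{m_0}\sum_if_i(J_i')\le1-(1-1/G)^G+\frac1R\le1-\frac1e+\frac2R ,
\]
where we used $(1-1/G)^G\ge(1-1/G)/e\ge1/e-1/R$. This proves (ii). \qed

\subsection{Proof of Lemma~\ref{lem:circuit}}
Put
\[
\rho_k=\alpha_k\sum_{i\in[m_0]}b_i+\beta_k-\sum_{l<k}c_{kl}z_l^* .
\]
For a digit, $\sigma=\sum_{l\le D}2^{D-l}z^*_l$ gives
\[
\rho_k=\big(\sigma\bmod2^{D-k+1}\big)-2^{D-k}+\tfrac12 .
\]
For a NAND gate, $\rho_k$ is $\frac32$ minus the number of its input wires with value $1$. In both cases, $\rho_k\ge\frac12$ if $z_k^*=1$, and $\rho_k\le-\frac12$ if $z_k^*=0$.

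Fix $z\in[0,1]^K$ and let $\delta_k=|z_k-z_k^*|$. Since $0\le c_{kl}\le2^D$, replacing $z_l$ by $z_l^*$ for all $l<k$ changes $g_k$ by at most $2^D\sum_{l<k}\delta_l$. After the replacement, $g_k$ equals $\rho_kz_k$, because $(z_k+z_l^*-1)_+=z_kz_l^*$. In particular $g_k(z^*)=\rho_kz_k^*$. Therefore
\[
g_k(z)\le g_k(z^*)-\frac{\delta_k}2+2^D\sum_{l<k}\delta_l .
\]
Multiply by $\mu_k$ and sum over $k$. As $\sum_{k>l}\mu_k\le2\mu_{l+1}=2^{-D-2}\mu_l$, we obtain
\[
\Phi(z)-\Phi(z^*)\le\sum_l\delta_l\Big(-\frac{\mu_l}2+2^D\sum_{k>l}\mu_k\Big)\le-\frac14\sum_l\mu_l\delta_l .
\]
The right side is negative unless $z=z^*$. \qed

\subsection{Proof of Lemma~\ref{lem:yes}}
Let $J_1,\dots,J_{m_0}$ be the partition given by the good string. Thus $j\in J_i$ exactly when $z^*_{k(i,j)}=1$. Define an allocation $X^*$ of the whole database as follows.
\begin{itemize}
\item Each main bidder $i$ gets $J_i$. Every bidder $i$ gets $o_i$, and $\bZ$ gets all the queries.
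\item Document $u_k$ goes to $\bT$ if $z_k^*=1$, and to $\bF$ otherwise.
\item Document $s_{ik}$ goes to $i$ if $z_k^*=1$, and to $\bT$ otherwise.
\item Document $v_{ij}$ goes to $\bF$ if $j\in J_i$, and to $i$ otherwise.
\end{itemize}
Every main bidder covers all of her main queries, so $\welf^*(\bb)\ge(1-1/R)m_0$.

Let $X$ be feasible for \eqref{eq:lp}. We bound its objective in four steps, using only inequalities that are tight at $X^*$. This shows that $X^*$ is optimal and that every optimum makes all of these inequalities tight. We record at each step what tightness implies. In Steps 2--4 we use raw weights, since they are all scaled by the same factor.

\emph{Step 1: the owners' terms for main queries, and the documents $o_i$.} In each of these terms we bound the minimum in \eqref{eq:lp} by $1$. This is tight at $X^*$. Tightness forces $X_{i,o_i}=1$ for every bidder $i$.

\emph{Step 2: the query points.} Let $\chi$ be a gadget query with owner $i$ and raw weight $w$. Since $b_iw<2H$ and $X_{i\chi}\le1-X_{\bZ\chi}$,
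\[
b_iw\min\{1,X_i(S_\chi)+X_{i\chi}\}+2HX_{\bZ\chi}\ \le\ b_iw\min\{1,X_i(S_\chi)\}+2H ,
\]
with equality exactly when $X_{\bZ\chi}=1$. For a main query, the term of $\bZ$ satisfies $2HX_{\bZ\chi}\le2H$, with the same condition for equality. So tightness gives every query to $\bZ$. It remains to bound the terms $b_iw\min\{1,X_i(S_\chi)\}$ of the gadget queries.

\emph{Step 3: rows 1--5.} Put $z_k=X_{\bT,u_k}$, so that $X_{\bF,u_k}\le1-z_k$. For gate $k$, rows 1 and 2 contribute at most
\[
\mu_k\big(\beta_kz_k+|\beta_k|+1\big),
\]
with equality exactly when $X_{\bF,u_k}=1-z_k$. For a pair $l<k$, row 3 contributes at most
\[
\mu_kc_{kl}\min\{1,2-z_k-z_l\}=\mu_kc_{kl}\big(1-(z_k+z_l-1)_+\big).
\]
For a pair $(i,k)$, write $\xi=X_{i,s_{ik}}$, so that $X_{\bT,s_{ik}}\le1-\xi$. Rows 4 and 5 contribute
\begin{align*}
\mu_k\alpha_k\big(b_i\xi+2\min\{1,X_{\bT,s_{ik}}+z_k\}\big)
&\le\mu_k\alpha_k\big(b_i\xi+2-2(\xi-z_k)_+\big)\\
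&\le\mu_k\alpha_k\big(b_iz_k+2\big).
\end{align*}
Since $0<b_i<2$, both inequalities are tight exactly when $\xi=z_k$ and $X_{\bT,s_{ik}}=1-z_k$.

Summing, rows 1--5 contribute at most $\Phi(z)$ plus a constant that does not depend on $X$. By Lemma~\ref{lem:circuit}, $\Phi(z)\le\Phi(z^*)$, with equality only at $z=z^*$. All of these inequalities are tight at $X^*$. Conversely, tightness forces $z=z^*$, and then every $u_k$ and $s_{ik}$ is assigned as in $X^*$.

\emph{Step 4: rows 6 and 7.} We bound each minimum by $1$. This is tight exactly when, for all $i\in[m_0]$ and $j\in J$,
\begin{equation}\label{eq:route}
X_{\bF,v_{ij}}+X_{\bF,u_{k(i,j)}}\ge1\qquad\text{and}\qquad X_{i,v_{ij}}+X_{ij}\ge1 .
\end{equation}
The allocation $X^*$ satisfies \eqref{eq:route}. If $j\in J_i$, then $\bF$ holds $v_{ij}$ and $i$ holds $j$. If $j\notin J_i$, then $\bF$ holds $u_{k(i,j)}$ and $i$ holds $v_{ij}$.

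Now let $X$ be any optimum. If $j\in J_i$, then Step 3 gives $X_{\bF,u_{k(i,j)}}=0$. By \eqref{eq:route} we get $X_{\bF,v_{ij}}=1$, hence $X_{i,v_{ij}}=0$, and hence $X_{ij}=1$. So all of $J$ is assigned as in $X^*$. If $j\notin J_i$, it follows that $X_{ij}=0$, and \eqref{eq:route} gives $X_{i,v_{ij}}=1$.

Every point is now assigned in full to its holder in $X^*$. Hence $X=X^*$. \qed

\subsection{Proof of Lemma~\ref{lem:no}}
Each main bidder has total weight $1/R$ outside her main queries. She covers a main query either through a document in $\bundle_i\cap J$ or by holding the query itself. The first way contributes at most $f_i(\bundle_i\cap J)$ to her coverage. There are $t|U|$ main queries, each has at most one holder, and each has weight at most $1/|U|$ for an owner. So the second way contributes at most $t=m_0/R$ over all main bidders. By Lemma~\ref{lem:gap}(ii),
\[
\sum_{i\in[m_0]}\cov_i(\bundle_i)\le\frac{m_0}R+\Big(1-\frac1e+\frac2R\Big)m_0+\frac{m_0}R ,
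\]
as claimed. \qed

\subsection{Proof of Lemma~\ref{lem:erase}}
Write $a_i=2^Na'+a''$, where $0\le a'<R$ and $0\le a''<2^N$. For each choice of the other bids there is exactly one value $a''=a^*$ for which the last $N$ digits of $\sigma$ are $x$, and it does not depend on $a'$. Hence the other bids have the same distribution under $P$ and $P_x$. Condition on them, and write $q(a',a'')$ for the expected coverage of bidder $i$. Under $P$ the pair $(a',a'')$ is uniform. Under $P_x$ the number $a'$ is uniform and $a''=a^*$.

Let $a'\le R-3$. For every $a''$, the bid given by $(a'+2,a'')$ exceeds the bid given by $(a',a^*)$ by at least $2^N/(RA)=1/R^2$. By \eqref{eq:mono},
\[
q(a'+2,a'')\ \ge\ q(a',a^*)-2\eta R^2\ =\ q(a',a^*)-1/R .
\]
Since $0\le q\le1$, we conclude that
\[
\E_{a',a''}[q(a',a'')]\ \ge\ \frac1R\sum_{a'=0}^{R-3}\Big(q(a',a^*)-\frac1R\Big)\ \ge\ \frac1R\sum_{a'=0}^{R-1}q(a',a^*)-\frac3R .
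\]
Averaging over the other bids proves the lemma. \qed

\subsection{Proof of Theorem~\ref{thm:hard}}\label{app:hardproof}
Take $m=tR+3$ and $\eta=1/(2R^3)$, both of which depend only on $\varepsilon$. Fix a rational number $\kappa$ with $1-1/e+4/R\le\kappa\le1-1/e+5/R$. Given $\varphi$, build the instance, draw $\bb\sim P$, and run the allocation rule of the mechanism. Accept if
\[
Y=\frac1{m_0}\sum_{i\in[m_0]}\cov_i(\bundle_i)
\]
exceeds $\kappa$. By Lemma~\ref{lem:no}, an unsatisfiable formula is never accepted.

Suppose that $\varphi$ is satisfiable, and let $x$ be a good string. By Lemma~\ref{lem:yes}, every $\bb$ in the support of $P_x$ is integral. The expected welfare at such a profile is therefore at least
\[
(1-1/e+\varepsilon)(1-1/R)m_0\ \ge\ (1-1/e+\varepsilon-1/R)m_0 .
\]
The main bids are below $1+1/R$, and the control bidders contribute at most $3\le3m_0/R$. So the same expected welfare is at most $\sum_{i\in[m_0]}q_i(\bb)+4m_0/R$. It follows that
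\[
\frac1{m_0}\sum_{i\in[m_0]}\E_{\bb\sim P_x}[q_i(\bb)]\ \ge\ 1-\frac1e+\varepsilon-\frac5R .
\]
By Lemma~\ref{lem:erase} and $\varepsilon\ge14/R$, our test has
\[
\E[Y]\ \ge\ 1-\frac1e+\varepsilon-\frac8R\ \ge\ \kappa+\frac1R .
\]
As $Y\le1$, we also have $\E[Y]\le\kappa+\Pr[Y>\kappa]$. So the test accepts with probability at least $1/R$.

We stop and reject if the mechanism runs for more than $2R$ times its bound on expected time. By Markov's inequality, the acceptance probability remains at least $1/(2R)$. Repeating the test $2R$ times raises it above $1/2$. Since $|\Lambda|=R2^N$ and $L=\poly(|\varphi|)$, the total time is $2^{(1-\delta)N}\poly(|\varphi|)$. This proves (b), and the case $\delta=1$ gives (a).

To prove (a) without the Levin property, let the input of $\Gamma$ be a binary encoding of $s_1,\dots,s_G$, and let $N$ be its length. Conclusions (i) and (ii) of Lemma~\ref{lem:gap} still hold, $N$ is polynomial in $|\varphi|$, and the rest of the argument is unchanged. \qed

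\section{Omitted Proofs of Section~\ref{sec:mech}}

\subsection{Proof of Lemma~\ref{lem:honor}}
Write $\hat\yy=\yy(\hat\bb)$. First,
\begin{equation}\label{eq:best}
\bb\cdot\hat\yy\ \ge\ \bb\cdot\yy(\bb')-\tau\qquad\text{for every }\bb'\in B .
\end{equation}
If $\bb$ is not certified, this holds by the choice of $\hat\bb$. If $\bb$ is certified, then $\bb\cdot\hat\yy\ge\optlp(\bb)-\tau$, and \eqref{eq:best} follows from \eqref{eq:relax}.

Let $\bb'=(\lambda,\bb_{-i})$ be certified with $\lambda\le b_i$, and write $\yy'=\yy(\bb')$. If $\lambda=b_i$, then $\bb'=\bb=\hat\bb$, so $\hat y_i=y_i'$. Suppose that $\lambda<b_i$. Since $\bb'$ is certified, \eqref{eq:relax} gives
\[
\bb'\cdot\yy'\ \ge\ \optlp(\bb')-\tau\ \ge\ \bb'\cdot\hat\yy-\tau .
\]
Adding \eqref{eq:best} yields $(\bb-\bb')\cdot(\hat\yy-\yy')\ge-2\tau$. The two profiles differ only in coordinate $i$, where $b_i-\lambda\ge\Delta$. Therefore $\hat y_i\ge y_i'-2\tau/\Delta$.

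Together with $\hat y_i\ge0$, this shows that $\hat y_i$ is at least every term of the maximum in \eqref{eq:claim}. \qed

\subsection{Proof of Theorem~\ref{thm:keep}}
By Lemma~\ref{lem:honor} the algorithm is well defined, and bidder $i$ has expected coverage $q_i(\bb)=\pi_i(\bb)$.

\emph{Incentives.} We use Myerson's payments~\cite{myerson}, sampled as in~\cite{aptt}. Fix $i$ and $\bb_{-i}$. For $\xi\ge0$, let $\psi(\xi)=\pi_i(\lambda,\bb_{-i})$ for the largest $\lambda\in\Lambda$ with $\lambda\le\xi$, and let $\psi(\xi)=0$ if there is no such $\lambda$. The function $\psi$ is nonnegative and nondecreasing. If $b_i=0$, charge nothing. Otherwise draw $\xi$ uniformly from $[0,b_i)$ and charge $b_i(\psi(b_i)-\psi(\xi))\ge0$. A bidder of type $\theta$ who bids $b_i$ has expected utility
\[
(\theta-b_i)\psi(b_i)+\int_0^{b_i}\psi(\xi)\,d\xi\ \le\ \int_0^\theta\psi(\xi)\,d\xi ,
\]
where the inequality holds because $\psi$ is nondecreasing. Equality holds at $b_i=\theta$, and the right side is nonnegative. So the mechanism is truthful and individually rational.

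\emph{Running time.} The set $B$ has at most $m|\Lambda|$ profiles, and each takes time $\poly(L)$. The values of $\psi$ on $[0,b_i]$ are running maxima of numbers already computed for $B$. For the payment we only need to sample the step of $\psi$ that contains $\xi$. All random choices have rational probabilities of length $\poly(L)$, so they can be made exactly within expected time $|\Lambda|\cdot\poly(L)$.

\emph{Welfare.} If $\bb$ is certified, then taking $\lambda=b_i$ in \eqref{eq:claim} gives $\pi_i(\bb)\ge y_i(\bb)-2\tau/\Delta$. Multiplying by $b_i$ and summing gives the stated bound. If also $\tau=0$, then $\hat\bb=\bb$, and Lemma~\ref{lem:honor} shows that $\pi_i(\bb)=y_i(\bb)$ for all $i$. Nothing is burned, and the expected welfare is $\optlp(\bb)$, which equals $\welf^*(\bb)$ by \eqref{eq:relax}. \qed

\subsection{Proof of Corollary~\ref{cor:mix}}
With probability $\zeta$ run \Mono{}, and otherwise run Algorithm~\ref{alg:keep} with $\tau=0$. The allocation rule of \Mono{} is monotone~\cite{han}, so its payments can be sampled in the same way as above. The choice between the two mechanisms does not depend on the bids, so truthfulness and individual rationality are preserved. The first branch contributes $\zeta(1-1/e)\optlp(\bb)\ge\zeta(1-1/e)\welf^*(\bb)$ at every profile. At a lossless profile the second branch adds $(1-\zeta)\welf^*(\bb)$, for a total of $(1-\zeta/e)\welf^*(\bb)$. \qed

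\end{document}
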